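# Robust nonparametric mean regression with skewed errors and any proportion of additive outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a conditional mean when the regression errors are light tailed but arbitrarily skewed and heteroscedastic, and any fixed proportion $q<1$ of the responses carries additive outliers of unknown law. For subexponential clean responses and independent outliers, we learn a truncation function of size $O(\log n)$ that preserves the conditional mean up to an additive constant and an $O_p(n^{-1/2})$ error. For independent symmetric outliers, we determine the minimax rate over Hölder classes, including its logarithmic factors, and attain it with automatically selected bandwidth and trimming parameter. Up to logarithms it is the classical rate $n^{-2\beta/(2\beta+d)}$. If the symmetric outlier law may vary with the covariate, the rate becomes $n^{-2\beta/(3\beta+d)}$.

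## 1. Introduction

Robust smoothers limit the effect of outliers by passing residuals through a bounded truncation function (Härdle and Gasser, 1984; Hall and Jones, 1990; Chichignoud and Lederer, 2014). They estimate the regression mean when the errors are symmetric. With skewed errors they generally converge to a different curve, and under heteroscedasticity even its shape is wrong. Zhao and Ma (2016) proposed a kernel estimator that selects its bandwidth and trimming parameter jointly and is intended for any outlier proportion $q\in(0,1)$. For symmetric errors they showed that truncation leaves the orders of the bias and variance unchanged, and they suggested modifying the truncation function for non-symmetric errors. We ask whether the mean can then still be recovered at the classical rate.

Existing remedies mostly treat skewness and outliers separately. A diverging trimming parameter removes the skewness bias when the errors have moments (Sun et al., 2020). For outliers added independently of the data, consistency is known for every $q<1$ in linear models whose errors are also independent of the covariates (Suggala et al., 2019; d'Orsi et al., 2021). For adversarial outliers, the minimax risk does not vanish at fixed $q$ (Li and Neykov, 2026). The closest work we know is Diakonikolas et al. (2023). They estimate the difference of two means under a common unknown additive noise, assuming only finite variance for the clean data, with a sample size exponential in the inverse accuracy.

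We answer the question for light tailed clean responses. If they are subexponential and the outliers are independent of the clean data, a bounded truncation function with negligible bias, apart from an additive constant, can be learned from the responses alone (Theorem 1). Any smoother can then be applied to the transformed data, whatever the covariate space. For independent symmetric outliers, we estimate least squares projections without any moment of the outliers (Theorem 2). We then find the exact minimax rate and attain it with one fully automatic procedure (Theorem 3). The price of the outliers is at most logarithmic. It becomes polynomial when their law may depend on the covariate (Theorem 4).

Several ingredients have precedents. Delaigle and Hall (2016) remove unknown symmetric noise through the phase of a characteristic function. Our second estimator is a linearized rational fit in the manner of Levy (1959). Polynomials of logarithmic degree are familiar in functional estimation (Lepski et al., 1999), and our selection step uses the linear aggregation of Nemirovski (2000). The main new tool is a Bernstein type inequality for polynomials weighted by an arbitrary characteristic function (Lemma 2). When $q\ge1/2$ this weight can vanish on whole intervals. The proof uses a harmonic measure estimate of the kind known for slit domains (Benedicks, 1980).

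## 2. Robust estimator and implementation

We observe $n$ independent copies of $(X,Y)$, where
$$Y=Z+\epsilon,\qquad m(x)=E(Z\mid X=x).$$
Here $Z$ is the unobserved clean response and $\epsilon$ is the outlier term. The law of the regression error $Z-m(X)$ may be skewed and may change with $X$ in any measurable way. If $\epsilon$ is independent of $(X,Z)$, it cancels from the ratio
$$\frac{E(e^{\mathrm itY}\mid X=x)}{Ee^{\mathrm itY}}=\frac{E(e^{\mathrm itZ}\mid X=x)}{Ee^{\mathrm itZ}},$$
whose derivative at zero is $\mathrm i\{m(x)-EZ\}$. Both constructions below estimate such derivatives without dividing by a characteristic function.

Let $\varphi_n(t)=n^{-1}\sum_ie^{\mathrm itY_i}$. For a trimming parameter $k\ge1$ and an integer degree $D\ge1$, put
$$T=\frac{D}{3k},\qquad \|f\|_*^2=\int_{-T}^T|f(t)|^2\frac{k\,dt}{(1+k|t|)^4}.$$
Polynomials in $t$ have complex coefficients.

**The truncation function.** Define
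$$\widehat\psi(y)=\operatorname{Im}P_y'(0),\qquad P_y=\mathop{\rm argmin}_{\deg P\le D}\|e^{\mathrm ity}-\varphi_n(t)P(t)\|_*. \tag{1}$$
This is a weighted least squares problem with $D+1$ unknowns. Write $\widehat\psi^\circ(y)=\{\widehat\psi(y)-\widehat\psi(-y)\}/2$ for its odd part.

**The projection estimator.** Sharp logarithmic factors for all the tail classes below come from a variant that also uses the covariates. Let $\langle f,g\rangle_n=n^{-1}\sum_if(X_i)g(X_i)$, with norm $\|\cdot\|_n$. Let $\mathcal S$ be a linear space of functions containing the constants. Choose $g_1\equiv1,g_2,\dots,g_M\in\mathcal S$ that form an orthonormal basis of its restriction to the design points, and put
$$A_1(t)=\frac{\varphi_n(t)-\varphi_n(-t)}2,\qquad A_j(t)=\frac1n\sum_{i=1}^ng_j(X_i)e^{\mathrm itY_i}\quad(j\ge2).$$
For each $j$, let $(\widehat P_j,\widehat Q_j)$ solve the convex problem
$$\min\|A_jQ-\varphi_nP\|_*\quad\text{subject to}\quad P(0)=0,\quad Q(0)=1,\quad |P|,|Q|\le2\text{ on }[-T,T], \tag{2}$$
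over polynomials of degree at most $D$. The estimator is
$$\widehat m_{\mathcal S,k,D}=\sum_{j=1}^M\{\operatorname{Im}\widehat P_j'(0)\}\,g_j .$$

For $X\in[0,1]^d$, let $\mathcal S_{h,r}$ be the piecewise polynomials of degree at most $r$ on the grid of cubes of side $h$. The tuning parameters are selected as follows.

1. Split the sample into halves and set $K_n=\lceil\exp\sqrt{\log n}\rceil$.
2. On the first half, compute $\widehat m_{\mathcal S_{h,r},k,D}$ for all dyadic $h$ with $1\le h^{-d}\le n$, all $r\le\log n$, and all powers of two $k,D\le K_n$. Clip each fit to $[-\log n,\log n]$. Call the results $f_1,\dots,f_J$, so that $J=O(\log^3n)$.
3. On the second half, compute $\widetilde m=\widehat m_{\mathcal S,K_n,K_n}$ with $\mathcal S=\operatorname{span}\{1,f_1,\dots,f_J\}$.
4. Return as $\widehat m$ the $f_j$ closest to $\widetilde m$ in the empirical norm of the second half.

Step 4 is least squares validation with the contaminated responses replaced by $\widetilde m(X_i)$. The algorithm has no input other than the data.

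## 3. Asymptotic properties

Fix $q\in(0,1)$, $\sigma\ge0$, $\alpha\in[0,2)$, $\gamma\in(0,\infty]$, $\beta>0$ and $L\ge2$. We use the following conditions.

- **C1** $\epsilon$ is independent of $(X,Z)$.
- **C2** $\Pr(|\epsilon|>\sigma)\le q$, and $\Pr(|\epsilon|>y)\le(L/y)^\alpha$ for all $y>0$.
- **C3** $\epsilon$ is symmetric about zero.
- **C4** $\Pr(|Z|>z\mid X)\le3\exp\{-(z/L)^\gamma\}$ for all $z>0$. For $\gamma=\infty$ this means $|Z|\le L$.
- **C5** $X$ has a density on $[0,1]^d$ with values in $[1/L,L]$.
- **C6** $m$ and its partial derivatives up to order $r=\lceil\beta\rceil-1$ are bounded by $L$. Those of order $r$ are Hölder continuous with exponent $\beta-r$ and constant $L$.

When $\sigma=0$, Condition C2 says that a proportion at least $1-q$ of the responses is untouched. When $\sigma>0$, these responses may also receive noise of size $\sigma$. For $\alpha=0$ the size of the outliers is unrestricted, and $\alpha=1$ covers Cauchy outliers. Condition C3 concerns only the outliers, not the regression errors. The classes in C4 shrink as $\gamma$ grows, with $\gamma=1$ subexponential and $\gamma=2$ sub-Gaussian.

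We write $\|\cdot\|$ for the $L_2$ norm under the law of $X$. Constants $c,C>0$ depend only on $d$ and the fixed parameters above. All proofs are in Appendix A.

**Theorem 1.** *Assume C1, C2 and C4 with $\gamma=1$. Take $D=\lceil\log n\rceil$ and $k=7LD$ in (1), and let $(X,Y)$ be a new observation. For $u\ge1$, the following hold with probability at least $1-e^{-u}-e^{-cn}$.*

*(a) $\sup_y|\widehat\psi(y)|\le C\log n$, and $\widehat\psi$ is Lipschitz with constant $C$.*

*(b) For a number $\widehat c$ that does not depend on $x$,*
$$\operatorname*{ess\,sup}_x\big|E\{\widehat\psi(Y)\mid X=x,\widehat\psi\}-m(x)-\widehat c\,\big|\le C\sqrt{u/n}.$$

*(c) If C3 also holds, then $\widehat\psi^\circ$ satisfies (a), and satisfies (b) with $\widehat c=0$.*

Theorem 1 assumes nothing about the design or the smoothness of $m$. Under C3, apply $\widehat\psi^\circ$ to a second sample, and let $w_i(x)$ be any weights that depend only on the design, such as boundary kernel or local polynomial weights. On the event of the theorem, $\sum_iw_i(x)\widehat\psi^\circ(Y_i)$ has the conditional bias of the classical estimator on clean data, up to $C\sqrt{u/n}\sum_i|w_i(x)|$. Its conditional variance is at most $C(\log n)^{2-\alpha}\sum_iw_i(x)^2$, because $|\widehat\psi^\circ(y)|\le C\min(|y|,\log n)$.

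For the projection estimator, define
$$V(k)=\operatorname{ess\,sup}E\{\min(Y^2,k^2)\mid X\},\qquad B(k,D)=\operatorname{ess\,sup}E\big[|Z|\min\{1,(|Z|/k)^D\}\mid X\big].$$

**Theorem 2.** *Assume C1–C4, and let $\Pi m$ be the projection of $m$ on $\mathcal S$ for $\langle\cdot,\cdot\rangle_n$. Then*
$$E\big(\|\widehat m_{\mathcal S,k,D}-\Pi m\|_n^2\mid X_1,\dots,X_n\big)\le CM\left\{\frac{V(k)}n+B(k,D)^2\right\},$$
*where $C$ depends only on $q$ and on an upper bound for $\sigma D/k$.*

The space $\mathcal S$ need not contain or approximate $m$. The variance term is that of a response truncated at $k$. The bias term involves only the clean response, although a fixed proportion of the observations may lie far beyond $k$.

Now put
$$\kappa_n=\begin{cases}(\log n)^{1/\gamma},&\sigma=0,\\[2pt] \max\{(\log n)^{1/\gamma},\ \log n/\log\log n\},&\sigma>0.\end{cases}$$

**Theorem 3.** *Let $\mathcal P$ be the set of laws satisfying C1–C6. As $n\to\infty$,*
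$$\inf_{\widehat f}\sup_{\mathcal P}E\|\widehat f-m\|^2\ \asymp\ \sup_{\mathcal P}E\|\widehat m-m\|^2\ \asymp\ \left(\frac{\kappa_n^{2-\alpha}}n\right)^{2\beta/(2\beta+d)},$$
*where $\widehat m$ is the output of Steps 1–4. For each $n$, the lower bound already holds with uniform design and one known law of $\epsilon$.*

Thus one estimator adapts to the smoothness, to the tails of both terms and to the outlier proportion. For bounded $Z$ and $\sigma=0$, the outliers cost only a constant factor. For sub-Gaussian $Z$ and $\sigma=\alpha=0$, they cost a factor $\log n$ in sample size. For $\sigma>0$ and $\alpha=0$, the factor is $(\log n/\log\log n)^2$ for every $\gamma>1$, even when $Z$ is bounded.

Condition C3 serves only to fix the level of $m$. Without it the level is in general not identified, since an independent summand can be moved between $Z$ and $\epsilon$. If the coefficient of $g_1$ is set to zero throughout, the upper bound in Theorem 3 holds for $m-Em(X)$ without C3. This covers one-sided outliers. Condition C1, in contrast, affects the exponent.

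**Theorem 4.** *Let $\mathcal P'$ be the set of laws satisfying C4–C6 under which, conditionally on $X$, the variable $\epsilon$ is independent of $Z$, is symmetric, and satisfies $\Pr(|\epsilon|>\sigma\mid X)\le q$. Then*
$$\inf_{\widehat f}\sup_{\mathcal P'}E\|\widehat f-m\|^2\asymp n^{-2\beta/(3\beta+d)}.$$
*The rate is attained by a piecewise polynomial M-estimator with truncation function $k\tanh(\cdot/k)$, bandwidth $h\asymp n^{-1/(3\beta+d)}$ and $k=h^{-\beta/2}$.*

With symmetric errors, the estimator of Zhao and Ma (2016) performed about equally well in simulations for randomly placed and for fixed outliers. Theorems 3 and 4 show that with skewed errors, letting the outlier law depend on the position costs a power of $n$.

## 4. Discussion

A truncation function chosen in advance treats the long tail of a skewed error in the same way as an outlier. When the outlier law is common to all design points, the pooled responses carry enough information to undo the resulting bias. For symmetric outliers and light tailed clean responses, robustness then costs at most logarithmic factors. When the symmetric outlier law varies freely with the covariate, a conventional smooth truncation function is already rate optimal.

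Our constants are not optimized and grow rapidly as $q\to1$. The sharp dependence on $1-q$ remains open, as does the case of an outlier law that varies smoothly with $x$. We have not treated contaminated covariates or examined numerical performance.

## Appendix A. Proofs

### A.1. A weighted polynomial inequality

**Lemma 1.** *Let $v\ge0$ be continuous and subharmonic on $\mathbb C$, and let $\mathcal M(r)=\max_{|z|\le r}v(z)$. Suppose that $0<\ell\le r$ and that $v$ vanishes on at least a proportion $\eta>0$ of every subinterval of $[-r,r]$ of length $\ell$. Then $\mathcal M(\ell)/\ell\le C(\eta)\mathcal M(r)/r$.*

*Proof.* By scaling, assume $r=\mathcal M(r)=1$. We may also assume $\ell\le1/2$. Put
$$w(z)=v(z)-4\operatorname{Re}z^2,\qquad b=\max\{0,\max_{[-1,1]}w\},$$
and write $y=\operatorname{Im}z$. On the unit circle, $w\le-3+8y^2\le8|y|$. The maximum principle in each half disc gives
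$$w(z)\le b+8|y|,\qquad|z|\le1. \tag{3}$$

Suppose $b>0$. Then $b=w(x_0)$ for a real $x_0$ with $|x_0|<1/2$. In the upper half disc with center $x_0$ and radius $\ell$, the subharmonic function $w-8y$ is at most $b$. It is nonpositive on a closed subset of $[x_0-\ell/2,x_0+\ell/2]$ of measure at least $\eta\ell$.

This subset has harmonic measure at least $c\eta$ from every point of the arc $\{x_0+(\ell/2)e^{\mathrm i\theta}:\pi/4\le\theta\le3\pi/4\}$. Indeed, after scaling, the Poisson kernel of the half disc has an absolute positive lower bound on these compact sets. Hence $w\le(1-c\eta)b+4\ell$ on the arc, and $w\le b+4\ell$ on the rest of its circle. The submean inequality at $x_0$ gives $b\le b-c\eta b/4+4\ell$, so $b\le C(\eta)\ell$.

By (3), $\mathcal M(\ell)\le b+8\ell+4\ell^2\le C(\eta)\ell$. ∎

For odd $j$, let
$$\Gamma_j(u)=\left\{\frac{\sin(j\arcsin u)}{ju}\right\}^2.$$
Since $\sin(j\arcsin u)$ is a Chebyshev polynomial up to sign, $\Gamma_j$ is an even polynomial of degree $2j-2$ whose absolute coefficients sum to at most $9^j$. Also $\Gamma_j(0)=1$, and $0\le\Gamma_j(u)\le\min\{1,(ju)^{-2}\}$ on $[-1,1]$.

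**Lemma 2.** *Let $H$ be a probability law with characteristic function $\varphi_H$, and suppose $H[-A/T,A/T]\ge p>0$ for some $A\ge1$. Every polynomial $R$ of degree at most $2D$ satisfies*
$$|R'(0)|\le C(p,A)\,k\,\|\varphi_HR\|_*.$$

*Proof.* Constants in this proof depend only on $p$ and $A$. Let $W/T$ have law $H$. Then $\Pr(|W|\le A)\ge p$, and $W$ has characteristic function $\phi(u)=\varphi_H(Tu)$. Put $N=4D$ and $S(u)=R(Tu)\Gamma_j(u)$, where $j\in\{D,D+1\}$ is odd. Then $\deg S\le N$, $S'(0)=TR'(0)$, and
$$N\int_{-1}^1|S\phi|^2\le192\|\varphi_HR\|_*^2.$$
Since $N/T=12k$, it suffices by homogeneity to show that $N\int_{-1}^1|S\phi|^2\le1$ implies $|S'(0)|\le CN$.

Put $\lambda^2=1024A/p^3$ and $v=\log^+(|S|/\lambda)$, and define $\mathcal M$ as in Lemma 1. Let $\mathcal E=\{u\in[-1,1]:|\phi(u)|\ge p/8\}$. By Chebyshev's inequality, with $|\cdot|$ denoting Lebesgue measure,
$$|\mathcal E\cap\{v>0\}|\le\frac p{16AN}. \tag{4}$$

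*The largest scale.* With $r_0=1/A$,
$$\frac1{r_0}\int_{-r_0}^{r_0}\Big(1-\frac{|u|}{r_0}\Big)\phi(u)\,du=E\left\{\frac{\sin(r_0W/2)}{r_0W/2}\right\}^2\ge\frac p2 .$$
Thus $|\mathcal E|\ge p/(4A)$. By (4), $|S|\le\lambda$ on a closed subset of $[-1,1]$ of measure at least $c_0=p/(8A)$. Choose points $u_0,\dots,u_N$ in this subset with $|u_i-u_j|\ge c_0|i-j|/N$. Lagrange interpolation gives, for $|z|\le1$,
$$|S(z)|\le\lambda\sum_{i=0}^N\frac{(2N/c_0)^N}{i!\,(N-i)!}\le\lambda(4e/c_0)^N .$$
Therefore $\mathcal M(1)\le CN$.

*A bounded number of further scales.* Let $s_0=A$ and
$$s_{j+1}=\inf\{s>s_j:\Pr(s_j<|W|\le s)\ge p/8\}.$$
Each finite step uses probability at least $p/8$, so $s_{j_*}=\infty$ for some $j_*\le8/p$. Moreover, $\Pr(s_j<|W|<s_{j+1})\le p/8$. Put $r_j=1/s_j$.

Let $I\subset[-r_j,r_j]$ be an interval of length $\ell\ge16r_{j+1}/p$. The average of $\cos(uW)$ over $u\in I$ is at least $1/2$ if $|W|\le s_j$. It is at least $-2r_{j+1}/\ell\ge-p/8$ if $|W|\ge s_{j+1}$. Consequently
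$$\frac1\ell\int_I\operatorname{Re}\phi\ge\frac p2-\frac p8-\frac p8=\frac p4,$$
and $|\mathcal E\cap I|\ge p\ell/8$. If also $\ell\ge1/N$, then (4) shows that $v$ vanishes on at least a proportion $p/16$ of $I$.

Let $\rho_j=\max(r_j,1/N)$. We claim that
$$\mathcal M(\rho_{j+1})/\rho_{j+1}\le C\mathcal M(\rho_j)/\rho_j,\qquad0\le j<j_*.$$
Take $\ell=16\rho_{j+1}/p$. If $\ell\ge\rho_j$, the claim follows from the monotonicity of $\mathcal M$. Otherwise $\rho_j=r_j$, and it follows from Lemma 1 and $\mathcal M(\rho_{j+1})\le\mathcal M(\ell)$.

Iterating at most $8/p$ times gives $N\mathcal M(1/N)\le C\mathcal M(1)\le CN$. Hence $|S|\le C$ on the disc of radius $1/N$, and Cauchy's estimate gives $|S'(0)|\le CN$. ∎

We shall also use the elementary bounds $\|1\|_*\le1$ and $\|t\|_*\le1/k$.

### A.2. Proof of Theorem 1

Here $T=1/(21L)$. For a function $f$, let $\Lambda f=P'(0)$, where $P$ minimizes $\|f-\varphi_nP\|_*$ over degree at most $D$. The functional $\Lambda$ is linear, and $\Lambda(\varphi_nP)=P'(0)$ whenever $\deg P\le D$.

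We have $\Pr(|Y|\le\sigma+2L)\ge(1-q)/2$. With probability at least $1-e^{-cn}$, the empirical law of the responses gives this interval mass at least $(1-q)/4$. Apply Lemma 2 to the empirical law. Since orthogonal projection does not increase the norm,
$$|\Lambda f|\le Ck\|f\|_*\quad\text{for all }f. \tag{5}$$
Part (a) follows from $|e^{\mathrm ity}|=1$ and $|e^{\mathrm ity}-e^{\mathrm ity'}|\le|t||y-y'|$.

Let $a_x(t)=E(e^{\mathrm itZ}\mid X=x)$, $b(t)=Ee^{\mathrm itZ}$ and $\varphi(t)=Ee^{\mathrm itY}$. Condition C4 gives $E(|Z|^j\mid X)\le3j!L^j$. Thus $|a_x-1|\le1/2$ and $|b-1|\le1/2$ on the complex disc $|t|\le1/(7L)=3T$. On this disc $r_x=a_x/b$ is analytic and bounded by $3$, with
$$r_x(0)=1,\qquad r_x'(0)=\mathrm i\{m(x)-EZ\}.$$
On $[-T,T]$ we therefore have $|r_x(t)-1|\le C|t|$. The Taylor polynomial $R_x$ of $r_x$ of degree $D$ satisfies $|r_x-R_x|\le2\cdot3^{-D}\le2/n$ there.

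By C1,
$$E(e^{\mathrm itY}\mid X=x)=\varphi r_x=\varphi_nR_x+(\varphi-\varphi_n)+(\varphi-\varphi_n)(r_x-1)+\varphi_n(r_x-R_x).$$
Apply $\operatorname{Im}\Lambda$, and put $\widehat c=\operatorname{Im}\Lambda(\varphi-\varphi_n)-EZ$. By (5), the left side of (b) is at most
$$Ck\|t(\varphi-\varphi_n)\|_*+Ck/n .$$
The variable $k\|t(\varphi-\varphi_n)\|_*$ has second moment at most $1/n$. It changes by at most $2/n$ when one observation changes. The bounded differences inequality proves (b).

Under C3, $E(e^{-\mathrm itY}\mid X=x)=\varphi(t)a_x(-t)/b(t)$. The same argument, on the same event, shows that $\widehat\psi(-Y)$ has conditional mean within $C\sqrt{u/n}$ of $-m(x)+\widehat c$. Subtraction proves (c). ∎

### A.3. Proof of Theorem 2

All expectations are conditional on the design. Let $\varphi_\epsilon$ be the characteristic function of $\epsilon$. Define
$$\pi_z(t)=\sum_{l=0}^D\frac{(\mathrm itz)^l}{l!}\quad\text{if }|z|\le k,\qquad\pi_z(t)=1\quad\text{if }|z|>k.$$
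For $|z|\le k$ and $|t|\le T$,
$$|e^{\mathrm itz}-\pi_z(t)|\le\frac{|tz|^{D+1}}{(D+1)!}\le\frac{|tz|}{D+1}\Big(\frac{|z|}k\Big)^D\le\frac13 .$$
Write $b_z=|z|\min\{1,(|z|/k)^D\}$. For all real $z$ and all $|t|\le T$, it follows that
$$|\pi_z(t)|\le2,\qquad|e^{\mathrm itz}-\pi_z(t)|\le|t|b_z,\qquad|\pi_z'(0)-\mathrm iz|\le b_z. \tag{6}$$

Fix $j$, write $B=B(k,D)$, and put $Q_0=n^{-1}\sum_iE\pi_{Z_i}$. Define
$$P_0(t)=\frac{Q_0(t)-Q_0(-t)}2\quad(j=1),\qquad P_0=\frac1n\sum_ig_j(X_i)E\pi_{Z_i}\quad(j\ge2).$$
For $j\ge2$ we have $\sum_ig_j(X_i)=0$ and $n^{-1}\sum_i|g_j(X_i)|\le1$. Thus in both cases $(P_0,Q_0)$ is feasible in (2), and
$$|P_0'(0)-\mathrm i\langle g_j,m\rangle_n|\le B. \tag{7}$$

Let $U_1=A_j-\varphi_\epsilon P_0$ and $U_2=\varphi_n-\varphi_\epsilon Q_0$. By C1 and (6), $|EU_1(t)|$ and $|EU_2(t)|$ are at most $|t|B$. For $j=1$ this also uses that $\varphi_\epsilon$ is even, which is the only use of C3. The variance of each $U_l(t)$ is at most
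$$\frac1n\max_iE\min(t^2Y_i^2,4)\le\frac{4(1+k|t|)^2V(k)}{k^2n}.$$
Hence $\Delta=2\|U_1\|_*+2\|U_2\|_*$ satisfies
$$k^2E\Delta^2\le C\{V(k)/n+B^2\}. \tag{8}$$

For every feasible pair,
$$A_jQ-\varphi_nP=\varphi_\epsilon(P_0Q-Q_0P)+(U_1Q-U_2P),$$
and the last term has norm at most $\Delta$. Taking $(P,Q)=(P_0,Q_0)$ shows that the minimum in (2) is at most $\Delta$. Therefore $R=P_0\widehat Q_j-Q_0\widehat P_j$ satisfies $\|\varphi_\epsilon R\|_*\le2\Delta$.

The constraints at zero give $R'(0)=P_0'(0)-\widehat P_j'(0)$. Apply Lemma 2 to the law of $\epsilon$, with $p=1-q$ and $A=\max(1,\sigma T)$. This gives $|P_0'(0)-\widehat P_j'(0)|\le Ck\Delta$. Combine this with (7) and (8), and sum over $j$. ∎

### A.4. Proof of the upper bound in Theorem 3

*A good candidate.* Let $y_n=L(2\log n)^{1/\gamma}$. By C4 and the Cauchy–Schwarz inequality, $E\{|Z|I(|Z|>y_n)\mid X\}\le C/n$. Hence
$$B(k,D)\le y_n(y_n/k)^D+C/n .$$
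Make the following choices, rounding up to powers of two.

- If $\sigma=0$, take $k=3y_n$ and $D=\log n$.
- If $\sigma>0$ and $\gamma\le1$, take $k=D=3y_n$, which exceeds $\log n$.
- If $\sigma>0$ and $\gamma>1$, take $k=D=2(1-1/\gamma)^{-1}\log n/\log\log n$. Then $\log(k/y_n)=\{1-1/\gamma+o(1)\}\log\log n$.

In each case, for large $n$, we have $k,D\le K_n$, $k\asymp\kappa_n$, $\sigma D/k\le\sigma$ and $(y_n/k)^D\le1/n$. Thus $B(k,D)^2\le C/n$. Conditions C2 and C4 also give $V(k)\le Ck^{2-\alpha}$.

Take $r=\lceil\beta\rceil-1$ and a dyadic $h\asymp(\kappa_n^{2-\alpha}/n)^{1/(2\beta+d)}$. By C6, some $f^*\in\mathcal S_{h,r}$ has $\|f^*-m\|_\infty\le Ch^\beta$. By C5, the polynomials on each cube have a $\|\cdot\|$-orthonormal basis of fixed size that is bounded by $Ch^{-d/2}$. Bernstein's inequality for the entries of their empirical Gram matrices shows that
$$\|f\|^2\le2\|f\|_n^2\quad\text{for all }f\in\mathcal S_{h,r}, \tag{9}$$
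except with probability $Ch^{-d}\exp(-cnh^d)$.

On the event (9), the unclipped fit $\widehat f$ satisfies
$$\|\widehat f-f^*\|^2\le4\|\widehat f-\Pi m\|_n^2+4\|m-f^*\|_n^2 .$$
For large $n$, clipping does not increase the distance to $m$, and it bounds the loss by $4\log^2n$ off this event. Theorem 2 therefore gives
$$E\min_j\|f_j-m\|^2\le C\Big(h^{2\beta}+\frac{\kappa_n^{2-\alpha}}{nh^d}\Big)\le C\Big(\frac{\kappa_n^{2-\alpha}}n\Big)^{2\beta/(2\beta+d)}. \tag{10}$$

*Selection.* Condition on the first half, and let $\|\cdot\|_n$ and $\Pi$ refer to Step 3. Put
$$e_1=\|\widetilde m-\Pi m\|_n,\qquad e_2=\max_j\big|\|f_j-m\|_n-\|f_j-m\|\big|.$$
Since $B(K_n,K_n)^2\le C/n$ and $V(K_n)\le K_n^2$, Theorem 2 gives $Ee_1^2\le CJK_n^2/n$. For a fixed bounded $f$ with $\|f\|>0$,
$$E(\|f\|_n-\|f\|)^2\le\operatorname{var}(\|f\|_n^2)/\|f\|^2\le C\|f\|_\infty^2/n.$$
Thus $Ee_2^2\le CJ\log^2n/n$.

Step 4 ensures $\|\widehat m-\Pi m\|_n\le\|f_j-\Pi m\|_n+2e_1$ for every $j$. By Pythagoras' theorem, the same inequality holds with $m$ in place of $\Pi m$. Hence
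$$\|\widehat m-m\|\le\min_j\|f_j-m\|+2e_1+2e_2 .$$
The last two terms have second moment at most $n^{-1+o(1)}$, which is negligible compared with the bound in (10). ∎

If the coefficient of $g_1$ is set to zero, Section A.3 applies without C3 to $m$ minus its average over the design points. That average is within $O(n^{-1/2})$ of $Em(X)$ in root mean square. The argument above then gives the statement about $m-Em(X)$ made after Theorem 3.

### A.5. Proof of the lower bound in Theorem 3

**Lemma 3.** *Let $X$ be uniform on $[0,1]^d$, and let $Y$ have conditional law $H_{m(X)}$. Suppose that $\chi^2(H_u,H_0)\le u^2/v$ for $|u|\le\delta$, where $\delta\le1$ and $v\le n$. There is a finite family of functions $m$, satisfying C6 and $|m|\le\delta$, over which every estimator has average risk at least*
$$c\min\{\delta^2,(v/n)^{2\beta/(2\beta+d)}\}.$$

*Proof.* Take $h\asymp\min\{\delta^{1/\beta},(v/n)^{1/(2\beta+d)}\}$ with $1/h$ an integer. In each cube of side $h$, place either zero or a smooth bump of height $c_1h^\beta$, with $c_1$ small. If two such functions differ in one cube, their sample laws have Kullback–Leibler divergence at most $Cc_1^2nh^{2\beta+d}/v\le1/2$. Assouad's lemma (Tsybakov, 2009, Section 2.7.2) gives average risk at least $ch^{2\beta}$. ∎

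Put $a=\beta/(4\beta+2d)$ and $\delta=n^{-a}$, and let $n$ be large. We construct a law $F$ satisfying C2 and C3, and laws $G_u$ with mean $u$ satisfying the tail bound in C4, such that
$$\chi^2(G_u*F,\,G_0*F)\le Cu^2/k^{2-\alpha},\qquad|u|\le\delta. \tag{11}$$
We do this first with $k\asymp(\log n)^{1/\gamma}$ and then, if $\sigma>0$, with $k\asymp\log n/\log\log n$. Giving $Z$ the conditional law $G_{m(X)}$ and applying Lemma 3 completes the proof, since the second term in its minimum is the smaller one. In both constructions, $\eta=c_2k^{-\alpha}$ with $c_2$ small.

*First construction.* Let $k=(a\log n)^{1/\gamma}$, and define
$$G_u\{0\}=1-\delta,\qquad G_u\{\pm k\}=\frac\delta2\pm\frac u{2k},$$
$$F\{0\}=1-\eta,\qquad F\{jk\}=\eta2^{-|j|-1}\quad(j\in\mathbb Z,\ j\ne0).$$
The law $G_u$ has mean $u$ and satisfies C4. Condition C2 holds for every $\sigma\ge0$, since $\eta\le q$ and $F\{|\epsilon|>y\}\le\eta2^{1-y/k}$.

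We have $G_0*F\ge F/2$. The mass of $(G_u-G_0)*F$ at $jk$ is zero for $j=0$. In absolute value it is at most $|u|/k$ for $|j|=1$, and at most $C|u|\eta2^{-|j|}/k$ otherwise. The divergence is therefore at most $Cu^2/(\eta k^2)$, which is (11).

*Second construction.* Let $\sigma>0$. Choose an odd integer $k\asymp\log n/\log\log n$ with $(3k)^{2k}\le1/\delta$.

Convolve the density proportional to $(\sin y/y)^4$ with the uniform density on $[-\pi,\pi]$, and shrink the scale by a small fixed factor. This gives a symmetric density $f_0(y)\asymp(1+|y|)^{-4}$ whose characteristic function is supported in a fixed interval $[-T_0,T_0]$, with $T_0\ge1$. Let $F$ have density
$$f(y)=(1-\eta)f_0(y)+\eta k^{-1}f_0(y/k).$$
Condition C2 holds when the scale factor and $c_2$ are small enough. The characteristic function $\varphi_F$ is supported in $[-T_0,T_0]$. It is twice continuously differentiable, with $|\varphi_F^{(l)}|\le Ck^l$ for $l\le2$.

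Define a signed measure $\nu$ through its Fourier transform
$$\widehat\nu(t)=\mathrm ik\sin(t/k)\,\Gamma_k\{s(t)\},\qquad s(t)=\frac{k\sin(t/k)}{2T_0}.$$
This is a trigonometric polynomial in $t/k$ of degree $2k-1$. Thus $\nu$ is a real odd measure on $[-2,2]$, with mass zero and first moment one. The coefficient bound for $\Gamma_k$ shows that its total variation satisfies $|\nu|(\mathbb R)\le(3k)^{2k}\le1/\delta$. Consequently
$$G_u=|\nu|/|\nu|(\mathbb R)+u\nu,\qquad|u|\le\delta,$$
is a probability law on $[-2,2]$ with mean $u$. It satisfies C4 for every $\gamma$.

Let $t$ be a complex number within $1/k$ of $[-T_0,T_0]$. Then $s(t)$ is within $C/k$ of $[-1/2,1/2]$, and $|s(t)|\asymp|t|$. Hence $|\operatorname{Im}\arcsin s(t)|\le C/k$, and so $|\sin\{k\arcsin s(t)\}|\le C\min(1,k|t|)$. It follows that $|\widehat\nu(t)|\le Ck^{-1}(1+k|t|)^{-1}$. By Cauchy's estimates and the product rule,
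$$|(\widehat\nu\varphi_F)^{(l)}(t)|\le Ck^{l-1}(1+k|t|)^{-1},\qquad t\in\mathbb R,\quad l\le2 .$$
Plancherel's identity now gives
$$\int(\nu*f)^2(y)\,(1+y^4/k^4)\,dy\le Ck^{-3}.$$
The density of $G_0*F$ is at least $c\eta k^{-1}(1+y^4/k^4)^{-1}$. The divergence is again at most $Cu^2/(\eta k^2)$, which proves (11). ∎

### A.6. Proof of Theorem 4

*Upper bound.* Take $h$ and $k$ as in the theorem, with $1/h$ an integer, and take $r$ and $f^*$ as in Section A.4. Let $\psi_k(y)=k\tanh(y/k)$. Let $\widehat f$ minimize
$$\frac1n\sum_{i=1}^nk^2\log\cosh\frac{Y_i-f(X_i)}k$$
over the convex set $\{f\in\mathcal S_{h,r}:\|f\|_\infty\le2L\}$, which contains $f^*$ for large $n$.

The function $z\mapsto E\{\psi_k(z+\epsilon)\mid X\}$ is odd. Its first derivative is bounded by $1$ and its third by $2/k^2$. Taylor's theorem, conditional independence and C4 give
$$\big|E[\psi_k\{Y-f^*(X)\}\mid X]\big|\le C(h^\beta+k^{-2}).$$
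Let $\xi$ be the norm of the gradient of the criterion at $f^*$, in the space $(\mathcal S_{h,r},\|\cdot\|)$. Expanding in an orthonormal basis and using $|\psi_k|\le k$, we obtain
$$E\xi^2\le C\{h^{2\beta}+k^{-4}+k^2/(nh^d)\}\le Ch^{2\beta}.$$

Choose a constant $A_0$ with $\Pr(|Y|\le A_0\mid X)\ge(1-q)/2$. For feasible $f$, we have $\psi_k'\{Y_i-f(X_i)\}\ge cI(|Y_i|\le A_0)$. The argument for (9), applied with these indicator weights, shows that the criterion is $c$-strongly convex for $\|\cdot\|$ on the feasible set, except with probability $Ch^{-d}\exp(-cnh^d)$. When it is, $\|\widehat f-f^*\|\le C\xi$. The loss is bounded in any case, so $E\|\widehat f-m\|^2\le Ch^{2\beta}$.

*Lower bound.* We use measures on the integers, and write $\mathbf e_j$ for the unit mass at $j$. Let $k\asymp n^{\beta/(6\beta+2d)}$ be an integer, and put
$$\Delta_1=(\mathbf e_1-\mathbf e_{-1})/2,\qquad\Delta_2=\mathbf e_1-2\mathbf e_0+\mathbf e_{-1}.$$
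Let $G$ be uniform on $\{-2,\dots,2\}$. Let $F=(1-q/2)\mathbf e_0+(q/2)F_k$, where $F_k$ is the probability law with $F_k\{j\}\propto e^{-|j|/k}$.

Take a smooth even function $\zeta:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Define the even signed measure
$$S\{j\}=-\tfrac12(1-q/2)(|j|-\lambda)\zeta(j/k),$$
with $\lambda\in[0,k]$ chosen to make its total mass zero. For $\tau=\pm1$ and $|u|\le\delta=c/k^2$, set
$$G_{u,\tau}=G+u\Delta_1+\frac\tau{10}\Delta_1*\Delta_2,\qquad F_{u,\tau}=F+10\tau uS .$$
The measure $\Delta_1*\Delta_2$ has mass zero and first moment zero, so $G_{u,\tau}$ is a probability law on $[-2,2]$ with mean $u$. Since $|S\{j\}|\le kI(|j|\le k)$, we have $10|uS|\le(q/2)F_k$ for small $c$. Thus $F_{u,\tau}$ is a symmetric probability law with mass at least $1-q$ at zero.

Averaging over $\tau$ gives
$$H_u=\frac12\sum_{\tau=\pm1}G_{u,\tau}*F_{u,\tau}=G*F+u\,\Delta_1*(F+\Delta_2*S).$$
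For $|j|\le k/2-1$, the measure $\Delta_2*S$ equals $-(1-q/2)\mathbf e_0$, which cancels the first term of $F$. For $|j|\ge k/4$, the sequence $S\{j\}$ has third differences of order $k^{-2}$, and it vanishes beyond $k$. Therefore
$$|H_u\{j\}-H_0\{j\}|\le C|u|k^{-2}e^{-|j|/k},\qquad H_0\{j\}\ge ck^{-1}e^{-|j|/k}.$$
Hence $\chi^2(H_u,H_0)\le Cu^2/k^2$. For the laws $H_u$, Lemma 3 gives the lower bound
$$c\min\{k^{-4},(k^2/n)^{2\beta/(2\beta+d)}\}\asymp n^{-2\beta/(3\beta+d)}.$$

It remains to transfer this bound to $\mathcal P'$. Partition $[0,1]^d$ into small cubes, and let $\tau(x)$ be an independent random sign on each cube. Given $X=x$, draw $Z$ and $\epsilon$ independently from $G_{m(x),\tau(x)}$ and $F_{m(x),\tau(x)}$. Every realization of the signs gives a law in $\mathcal P'$ with regression function $m$.

Keep $n$ fixed and let the mesh tend to zero. The probability that two design points share a cube tends to zero. The sample law averaged over the signs therefore converges in total variation to the one in Lemma 3. Estimators may be clipped to $[-L,L]$, so the loss is bounded and the lower bound carries over. ∎
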